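\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lopt}{\mathrm{lexopt}}

\title{A Short Proof of the Weight Bound for Lexicographically Maximal\\
Solutions in Matching, Matroid Intersection, and Matroid Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that any two distinct weights in a matching or matroid intersection instance differ by a factor of at least $\alpha$.
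B\'erczi, Kir\'aly, Yamaguchi, and Yokoi proved that a lexicographically maximal solution has at least $\alpha/2$ times the optimal weight when $\alpha \le 2$, and that the lexicographically maximal solutions are exactly the optimal ones when $\alpha > 2$.
We give one short proof for both problems, directly from the matroid axioms.
It consists of an exchange lemma and an induction that removes the heaviest weight class.
The proof works for the parity problem in an arbitrary matroid, so it also answers the question raised at the end of their paper.

\bigskip
\noindent\textbf{Keywords:} Matching, Matroid intersection, Matroid parity, Lexicographical maximality
\end{abstract}

\section{Introduction}
Solutions of a weighted packing problem can be compared by their total weights, or by counting their elements one weight class at a time, starting from the heaviest.
The best solutions in the second sense are called \emph{lex-maximal}, or \emph{rank-maximal} in the literature on matching under preferences \cite{irving,kamiyama,huang}.
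For matching and matroid intersection, B\'erczi, Kir\'aly, Yamaguchi, and Yokoi \cite{bkyy} determined how much weight a lex-maximal solution can lose, in terms of the smallest ratio between consecutive weight values.
Their proof, the only one we know of, repeatedly gains an element in the first deficient class at the cost of at most two lighter ones, while keeping the counts in all heavier classes fixed.
This step is justified separately for the two problems.
For matching they analyze a minimal counterexample or, alternatively, alternating paths.
For matroid intersection they introduce auxiliary exponential weights and invoke the correctness of the weighted augmenting path algorithm \cite{lawler}.
They ask whether the result extends to matroid parity.

We prove the result for matroid parity (Theorem~\ref{thm:main}) and obtain both of their theorems as special cases (Corollary~\ref{cor:bkyy}).
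The idea is that the requirement to take as many heaviest elements as possible can be absorbed into the matroid.
What remains is an instance of the same problem with one class fewer.
We keep the accounting of \cite{bkyy}, two lighter elements for one heavier element, but we need it only for the heaviest class, where there are no earlier counts to preserve.
One exchange argument of a classical kind (see Remark~\ref{rem:credit}) yields both the new matroid and this accounting.
No augmenting path, min-max theorem, or polyhedral result is used.

\section{Results}
Let $E$ be a finite set with a family of \emph{feasible} subsets, and let $w \colon E \to \RR_{>0}$ take the values $w_1 > \dots > w_k$.
For $X \subseteq E$, put $w(X) = \sum_{e \in X} w(e)$, $X_i = \{\, e \in X \mid w(e) = w_i \,\}$, and $X_{>1} = X \setminus X_1$.
The \emph{profile} of $X$ is the vector $(|X_1|, \dots, |X_k|)$.
A feasible set is \emph{lex-maximal} if its profile is lexicographically largest among those of the feasible sets.
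All lex-maximal sets have the same profile, and hence the same weight.

In a \emph{weighted matroid parity instance} $(\bM, E, w)$, we have a matroid $\bM$ on a finite set $V$ of \emph{points}, and $E$ is a partition of $V$ into pairs.
We write $V(X)$ for the union of the pairs in $X \subseteq E$, and $X$ is feasible if $V(X)$ is independent in $\bM$.

\begin{theorem}\label{thm:main}
Let $(\bM, E, w)$ be a weighted matroid parity instance, and let $\alpha \ge 1$ satisfy $w_i \ge \alpha w_{i+1}$ for all $1 \le i < k$.
Let $Z$ be a lex-maximal set and $X$ any feasible set.
\begin{itemize}
\item[\rm(a)] If $\alpha \le 2$, then $w(X) \le \frac{2}{\alpha}\, w(Z)$.
\item[\rm(b)] If $\alpha > 2$, then $w(X) \le w(Z)$, with equality if and only if $X$ is lex-maximal.
\end{itemize}
\end{theorem}

For $k \ge 2$, let $\alpha_w = \min_{1 \le i < k} w_i / w_{i+1}$.
Write $\opt$ for the largest weight of a feasible set and $\lopt$ for the weight of a lex-maximal one.

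\begin{corollary}[{\cite[Theorems~2.1 and 2.2]{bkyy}}]\label{cor:bkyy}
Let the feasible sets be the matchings of a graph or the common independent sets of two matroids.
Then $\lopt \ge \frac{\alpha_w}{2}\,\opt$ when $\alpha_w \le 2$, and the lex-maximal sets are exactly the maximum-weight feasible sets when $\alpha_w > 2$.
\end{corollary}

This is Theorem~\ref{thm:main} with $\alpha = \alpha_w$, under the usual encodings.
For a graph, regard each edge as the pair of its two half-edges, and take the partition matroid that allows at most one half-edge at each vertex.
For two matroids, take their direct sum on two disjoint copies of the ground set, and regard each element as the pair of its copies.

The constants are best possible by the example in \cite{bkyy}: a path whose three edges have weights $1, x, 1$ with $1 < x \le 2$.
Here $\alpha_w = \lopt = x$ and $\opt = 2$, and even for $x = 2$ the two outer edges form an optimal matching that is not lex-maximal.

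\section{Proofs}
We write $I + u$ and $I - u$ for $I \cup \{u\}$ and $I \setminus \{u\}$.
Besides the independence axioms, we use only the elementary fact that $I + u$ contains at most one circuit if $I$ is independent \cite[Section~1.1]{oxley}.

Consider an instance $(\bM, E, w)$ with $k \ge 1$.
Let $\nu$ be the largest size of a feasible subset of the heaviest class $E_1$, and let $V' = V(E_{>1})$.

\begin{definition}\label{def:compatible}
A set $P \subseteq V'$ is \emph{compatible} if $V(Y) \cup P$ is independent in $\bM$ for some $Y \subseteq E_1$ with $|Y| = \nu$.
Such a set $Y$ is a \emph{witness} for $P$.
\end{definition}

Note that $P$ need not be a union of pairs, and that the witness may depend on $P$.

\begin{lemma}\label{lem:exchange}
Let $P$ be compatible, and let $A \subseteq E_1$ and $Q \subseteq V'$ be such that $V(A) \cup Q$ is independent in $\bM$.
If $2|A| + |Q| > 2\nu + |P|$, then $P + u$ is compatible for some $u \in Q \setminus P$.
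\end{lemma}

We first deduce the theorem, and then prove the lemma in Section~\ref{sec:exchange}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We fix $\alpha$ and use induction on $k$.
The case $k = 0$, in which $E = \emptyset$, is trivial, so let $k \ge 1$.

The compatible sets are the independent sets of a matroid $\bM'$ on $V'$.
Indeed, they include $\emptyset$ and are closed under taking subsets, and Lemma~\ref{lem:exchange}, with $A$ a witness for $Q$, is the augmentation axiom.
The induction hypothesis therefore applies to the \emph{reduced instance} $(\bM', E_{>1}, w|_{E_{>1}})$.
By Definition~\ref{def:compatible}, its feasible sets are exactly the sets $F_{>1}$ such that $F$ is feasible in the original instance and $|F_1| = \nu$.
Hence, for every feasible $F \subseteq E$,
\begin{equation}\label{eq:lex}
F \text{ is lex-maximal} \iff |F_1| = \nu \text{ and } F_{>1} \text{ is lex-maximal in the reduced instance.}
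\end{equation}

Let $d = \nu - |X_1|$, so that $0 \le d \le \nu$.
Let $P$ be a maximal compatible subset of $Q = V(X_{>1})$.
Lemma~\ref{lem:exchange} with $A = X_1$ gives $2|X_1| + |Q| \le 2\nu + |P|$, that is, $|Q \setminus P| \le 2d$.
Delete from $X_{>1}$ the pairs that meet $Q \setminus P$, and call the resulting set $X'$.
It is feasible in the reduced instance because $V(X') \subseteq P$.
At most $2d$ pairs were deleted, each of weight at most $w_1/\alpha$.
Thus
\begin{equation}\label{eq:weight}
w(X) \le \Bigl(\nu - d + \frac{2d}{\alpha}\Bigr) w_1 + w(X'),
\qquad\text{whereas}\qquad
w(Z) = \nu w_1 + w(Z_{>1}),
\end{equation}
and $Z_{>1}$ is lex-maximal in the reduced instance by \eqref{eq:lex}.

If $\alpha \le 2$, then $\nu - d + \frac{2d}{\alpha} \le \frac{2}{\alpha}\nu$, and $w(X') \le \frac{2}{\alpha} w(Z_{>1})$ by induction.
So \eqref{eq:weight} gives (a).

If $\alpha > 2$, then $\nu - d + \frac{2d}{\alpha} \le \nu$, and $w(X') \le w(Z_{>1})$ by induction.
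So \eqref{eq:weight} gives $w(X) \le w(Z)$.
If $w(X) = w(Z)$, then both of these estimates are tight.
The first forces $d = 0$, whence $|X_1| = \nu$ and $X' = X_{>1}$.
The second forces $X'$ to be lex-maximal in the reduced instance, by induction.
Then $X$ is lex-maximal by \eqref{eq:lex}.
Conversely, every lex-maximal set has weight $w(Z)$, and (b) follows.
\end{proof}

\subsection{The Exchange Step: Proof of Lemma~\ref{lem:exchange}}\label{sec:exchange}
Choose a witness $Y$ for $P$ with $|Y \cap A|$ as large as possible, and let $I = V(Y) \cup P$.
The independent set $V(A) \cup Q$ is larger than $I$, so it contains a point $u \notin I$ such that $I + u$ is independent.
If $u \in Q$, then $Y$ is a witness for $P + u$, as required.

Otherwise, $u$ lies in a pair $a = \{u, u'\} \in A \setminus Y$.
Since $Y + a \subseteq E_1$ has $\nu + 1$ pairs, $V(Y + a)$ contains a circuit $C$.
Since $V(A)$ is independent, $C$ has a point $v \notin V(A)$, and $v$ must lie in a pair $y \in Y \setminus A$.
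Since $I + u$ is independent, $C$ is the only circuit in $I + u + u'$.
Hence $I + u + u' - v$ is independent, and so is its subset $V(Y + a - y) \cup P$.
Thus $Y + a - y$ is a witness for $P$ that shares more pairs with $A$ than $Y$ does, a contradiction.
\qed

\begin{remark}\label{rem:credit}
Choosing a closest maximum solution and exchanging one pair through a unique circuit is a known technique.
Hamada and Iwata \cite[proof of Lemma~3.1]{hamada}, drawing on Gabow and Stallmann \cite{gabow}, use it to show that every solution of a linear matroid parity instance is spanned by a maximum one.
The proof above is that argument with the sets $P$ and $Q$ carried along.
The matroid $\bM'$ is an analogue of the dual of the matching matroid of Edmonds and Fulkerson \cite{edmonds}; the independent sets of this dual are the vertex sets avoided by some maximum matching.
It is also in the spirit of the constructions for delta-matroids and jump systems in \cite{bouchet}.
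Treating the classes one at a time is standard in algorithms for rank-maximal solutions \cite{irving,kamiyama,huang}.
Our contribution is the induction through $\bM'$, with one lemma supplying both the matroid property and the bound $2d$.
\end{remark}

\section{Concluding Remarks}
One obstacle to treating matroid parity in \cite{bkyy} was the lack of a weighted augmentation theorem.
Hajiaghayi and Mittal \cite{hajiaghayi} have since obtained an interpolation property between solutions of different sizes, using M-convex functions on jump systems.
The proof given here needs no result of this kind, because Lemma~\ref{lem:exchange} exchanges pairs within a single class and is therefore an unweighted statement.

The lemma does depend on the blocks being pairs: once $u$ has been added, only one more point is needed, and only one circuit can arise.
For triples, no constant ratio $\alpha > 1$ makes lex-maximal solutions optimal, even in set packing.
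Give weight $\alpha$ to the sets $\{v_{2i-1}, v_{2i}, u_i\}$ $(1 \le i \le n)$ and $\{v_{2i}, v_{2i+1}\}$ $(1 \le i < n)$, give weight $1$ to the sets $\{u_i\}$ $(1 \le i \le n)$, and pad every set to size three with new elements.
The path $v_1 v_2 \cdots v_{2n}$ has a unique perfect matching, so the sets of the first kind form the only lex-maximal packing, of weight $n\alpha$.
The other sets form a packing of weight $(n-1)\alpha + n$, which is larger when $n > \alpha$.

\begin{thebibliography}{99}

\bibitem{bkyy}
K.~B\'erczi, T.~Kir\'aly, Y.~Yamaguchi, and Y.~Yokoi.
Approximation by lexicographically maximal solutions in matching and matroid intersection problems.
arXiv:2107.09897, 2021.

\bibitem{bouchet}
A.~Bouchet and W.~H. Cunningham.
Delta-matroids, jump systems, and bisubmodular polyhedra.
\emph{SIAM Journal on Discrete Mathematics}, 8(1):17--32, 1995.

\bibitem{edmonds}
J.~Edmonds and D.~R. Fulkerson.
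Transversals and matroid partition.
\emph{Journal of Research of the National Bureau of Standards}, 69B:147--153, 1965.

\bibitem{gabow}
H.~N. Gabow and M.~Stallmann.
An augmenting path algorithm for linear matroid parity.
\emph{Combinatorica}, 6(2):123--150, 1986.

\bibitem{hajiaghayi}
M.~Hajiaghayi and D.~Mittal.
Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection.
arXiv:2612.07662, 2026.

\bibitem{hamada}
K.~Hamada and S.~Iwata.
A shortest augmenting path algorithm for linear matroid parity.
arXiv:2610.03030, 2026.

\bibitem{huang}
C.-C. Huang, N.~Kakimura, and N.~Kamiyama.
Exact and approximation algorithms for weighted matroid intersection.
\emph{Mathematical Programming}, 177(1--2):85--112, 2019.

\bibitem{irving}
R.~W. Irving, T.~Kavitha, K.~Mehlhorn, D.~Michail, and K.~E. Paluch.
Rank-maximal matchings.
\emph{ACM Transactions on Algorithms}, 2(4):602--610, 2006.

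\bibitem{kamiyama}
N.~Kamiyama.
Matroid intersection with priority constraints.
\emph{Journal of the Operations Research Society of Japan}, 56(1):15--25, 2013.

\bibitem{lawler}
E.~L. Lawler.
Matroid intersection algorithms.
\emph{Mathematical Programming}, 9(1):31--56, 1975.

\bibitem{oxley}
J.~Oxley.
\emph{Matroid Theory}, second edition.
Oxford University Press, 2011.

\end{thebibliography}

\end{document}
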